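# On the cost of conditional independence for normalized inverse Gaussian stick-breaking weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size-biased stick-breaking weights of the normalized inverse Gaussian process are explicit but dependent. We determine how far this dependence can be removed by conditioning on a latent variable. Among the latent variables given which the first $n$ of these weights are independent, the least mutual information with the weights is of exact order $n(\log n)^{1/4}\exp\{-(\log n)^{1/2}\}$. No countably valued variable makes the whole sequence conditionally independent. For the first $n$ weights, a Euclidean latent variable with polynomial range and resolution needs at least $n^{1-o(1)}$ coordinates. If an error $\varepsilon$ in total variation is allowed, the law of the whole sequence can be replaced by a finite mixture of product laws, and the logarithm of the least number of components is of exact order $\log^3(1/\varepsilon)$. The corresponding results are proved for every normalized generalized gamma process with index in $(0,1)$ and positive tilt.

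*Key words and phrases:* Bayesian nonparametrics; Common information; Conditional independence; Normalized inverse Gaussian process; Stick-breaking representation.

## 1 Introduction

### 1.1 Stick-breaking priors with dependent weights

A stick-breaking prior is the law of a random probability measure $\sum_j p_j\delta_{Y_j}$ with
$$p_j=V_j\prod_{i<j}(1-V_i),$$
where the locations $Y_j$ are drawn independently from a non-atomic $P_0$, independently of the weights $V_i\in(0,1)$. The partition probabilities have a simple expression in the $V_i$ when the masses $p_j$ are in size-biased order. In that order the weights are independent only for the Dirichlet and Pitman–Yor processes [19]. The same conclusion follows if $V_1$ alone is independent of the other weights [10] or, under mild conditions, if the weights form a Markov chain [8].

Favaro, Lijoi and Prünster [5] found the size-biased weights of the normalized inverse Gaussian process of [15]. Given its predecessors, $V_i$ has a normalized generalized inverse Gaussian law determined by $i$ and $\prod_{j<i}(1-V_j)$. Their result was extended to stable Poisson–Kingman models in [6] and to homogeneous normalized random measures in [4].

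James [13] showed that the size-biased weights of a normalized generalized gamma process, with the parameters $\sigma,\beta$ defined below, can be written as
$$V_i=B_i\{1-(\zeta_{i-1}/\zeta_i)^{1/\sigma}\}.\tag{1}$$
Here the $B_i$ are independent $\mathrm{Beta}(1-\sigma,\sigma)$ variables, and $(\zeta_i)$ is an independent random walk from $\zeta_0=\beta$ with standard exponential steps. Cerquetti [3] has recently compared the inverse Gaussian case of (1) with [5] and with a third construction derived from [1].

### 1.2 Conditional independence and earlier work

Samplers such as those of [12, 22] benefit from independent weights, because the likelihood of the allocation variables factorizes over the $V_i$. This benefit survives if the weights are independent given a latent variable $Z$, in which case we say that $Z$ *decouples* them. For example, a Pitman–Yor process with a random strength parameter is decoupled by that one parameter, and exchangeable weights [9] are decoupled by their directing measure.

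Representation (1) decouples $n$ weights with $n$ latent variables. A representation with a few would be a substantial improvement on [5], and the characterizations in [8, 10, 19] do not rule it out. It may even look likely, since the law of the whole sequence has a bounded density with respect to a product of beta laws, and this density depends on one real statistic.

We measure the size of the best latent variable by
$$C_n=\inf\{I(Z;V_1,\dots,V_n):\ Z\text{ decouples }V_1,\dots,V_n\},$$
where $I$ is mutual information and $Z$ takes values in any standard Borel space. This is Wyner's common information [23], in the multivariate form of [16]. For the approximate problem, let $M(\varepsilon)$ be the least number of product laws on $(0,1)^{\mathbb N}$ that have a mixture within total variation distance $\varepsilon$ of the law of $(V_i)_{i\ge1}$.

General results do not determine these quantities. The bounds of [14] on common information, for log-concave densities, leave an additive gap of order $n^2$. The decompositions of [2] approximate by product laws in a transportation distance averaged over coordinates, which is much weaker than total variation. We know of no earlier growing lower bound on $C_n$ or $M(\varepsilon)$ for these priors.

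### 1.3 Main results

Fix $\sigma\in(0,1)$ and $\beta>0$, and put $\lambda=\beta^{1/\sigma}$. The normalized generalized gamma process is obtained by normalizing the completely random measure with Lévy intensity
$$\frac{\sigma}{\Gamma(1-\sigma)}\,s^{-1-\sigma}e^{-\lambda s}\,ds\,P_0(dy).$$
The process $\text{N-IG}_{c,P_0}$ of [5] is the case $\sigma=1/2$, $\beta=c$.

From now on $(V_i)_{i\ge1}$ are the weights of this process **in size-biased order**, and $Q$ is their law. For $\sigma=1/2$ they are the weights of [5, Proposition 1.1]. The letters $k$ and $K$ denote positive constants that depend only on $\sigma$ and $\beta$ and may change between occurrences. The thresholds implicit in "large $n$" and "small $\varepsilon$" also depend only on $\sigma$ and $\beta$. Set
$$a_n=n\,(\log n)^{(1-\sigma)/2}\exp\{-(2\sigma\log n)^{1/2}\}.$$

**Proposition 1.1** *For large $n$,*
$$k\,a_n\le C_n\le K\,a_n .$$
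*In particular, for the normalized inverse Gaussian process, $C_n$ is of exact order $n(\log n)^{1/4}\exp\{-(\log n)^{1/2}\}$.*

Thus the information needed per weight tends to zero, but more slowly than any power of $n$. The proof also restricts the form of the latent variable. Write $Q_z$ for the conditional law, given $Z=z$, of the weights that $Z$ decouples.

**Corollary 1.2**

*(i) Let $A\ge1$ and let $Z\in\mathbb R^d$ decouple $V_1,\dots,V_n$. Suppose that $\mathbb P(|Z|\le n^A)\ge1/2$, and that $d_{TV}(Q_z,Q_{z'})\le1/4$ whenever $|z|,|z'|\le n^A$ and $|z-z'|\le n^{-A}$. Then, for large $n$,*
$$d\ge k\,a_n/(A\log n).$$

*(ii) If $Z$ decouples the whole sequence, then $Q_Z$ is almost surely singular with respect to $Q$. In particular, the law of $Z$ has no atoms.*

Some regularity is necessary in (i), since a single real number can encode all the weights.

Allowing an error makes a finite latent variable sufficient, but it must take more than polynomially many values.

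**Proposition 1.3** *For small $\varepsilon$,*
$$k\log^3(1/\varepsilon)\le\log M(\varepsilon)\le K\log^3(1/\varepsilon).$$

Section 2 collects the auxiliary results and then gives the proofs.

## 2 Background, auxiliary results and proofs

### 2.1 Exponential tilting of the stable weights

Let $\pi_i$ be the $\mathrm{Beta}(1-\sigma,i\sigma)$ law, and put $\Pi=\bigotimes_{i\ge1}\pi_i$ and $\Pi_n=\bigotimes_{i\le n}\pi_i$. Define
$$X_i=-\log(1-V_i),\qquad \xi_i=i\sigma X_i,\qquad R_n=\prod_{i\le n}(1-V_i).$$

We use the following standard facts from [17, 20, 21]. There is a positive measurable function $T$ of the weights which, under $\Pi$, has the stable density $f_\sigma$ with Laplace transform $e^{-u^\sigma}$. The variable $T_n=TR_n$ is almost surely a function of $(V_i)_{i>n}$, and under $\Pi$ its density is proportional to $t^{-n\sigma}f_\sigma(t)$. Finally,
$$\frac{dQ}{d\Pi}=e^{\beta-\lambda T}\le e^\beta.\tag{2}$$

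It follows that $\lambda E_QT=\sigma\beta$. The identity $t^{-r}=\Gamma(r)^{-1}\int_0^\infty s^{r-1}e^{-st}ds$ gives, for $r,u>0$,
$$E_\Pi T^{-r}=\frac{\Gamma(r/\sigma)}{\sigma\Gamma(r)},\qquad \varphi_n(u):=E_\Pi e^{-uT_n}=\frac{\sigma}{\Gamma(n)}\int_0^\infty s^{n\sigma-1}e^{-(u+s)^\sigma}ds.\tag{3}$$

**Lemma 2.1**

*(i) Under $\Pi$, the density $q_i$ of $\xi_i$ satisfies*
$$k\,e^{-t}t^{-\sigma}\le q_i(t)\le K e^{-t}\{1/t+1/(i\sigma)\}^\sigma .$$
*Hence $\Pi(\xi_i\ge t)\ge ke^{-t}(1+t)^{-\sigma}$ for $t\ge0$, and $E_\Pi\{(1+\xi_i^2)e^{\xi_i/2}\}\le K$.*

*(ii) $E_\Pi R_n^\sigma\le Kn^{\sigma-1}$.*

*(iii) $Q(R_n^{-\sigma}\ge y)\le 2^n e^{\beta-\beta y/2}$ for $y>0$.*

*(iv) For $n\ge2$, $|E_\Pi\log T_n|\le K\log n$ and $\mathrm{var}_\Pi(\log T_n)\le K/n$.*

*Proof.* (i) With $b=i\sigma$,
$$q_i(t)=\frac{e^{-t}(1-e^{-t/b})^{-\sigma}}{b\,B(b,1-\sigma)}.$$
The denominator lies between $kb^\sigma$ and $Kb^\sigma$ for $b\ge\sigma$. Now use $y/(1+y)\le1-e^{-y}\le y$.

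(ii) The product of the beta moments telescopes to $\Gamma(n\sigma+\sigma)/\{\Gamma(\sigma)\Gamma(n\sigma+1)\}$.

(iii) By (2), the probability is at most $e^\beta\varphi_n(\lambda y^{1/\sigma})$. Inserting $(u+s)^\sigma\ge(u^\sigma+s^\sigma)/2$ in (3) gives $\varphi_n(u)\le2^ne^{-u^\sigma/2}$.

(iv) By (3), $E_\Pi T_n^{-r}$ is proportional to $\Gamma(n+r/\sigma)/\Gamma(n\sigma+r)$ for $r>-n\sigma$. With $\Psi$ the digamma function, the mean is therefore $\Psi(n\sigma)-\Psi(n)/\sigma$ and the variance is $\Psi'(n)/\sigma^2-\Psi'(n\sigma)$. ∎

The next lemma will give negative correlations between the weights.

**Lemma 2.2** *Let $u>0$ and $b=u^\sigma$, and let $P_u$ have density $e^{-uT_1}/\varphi_1(u)$ with respect to $\Pi$. Then $\varphi_1(u)\ge e^{-b}$ and*
$$\mathrm{var}_{P_u}(uT_1)-E_{P_u}(uT_1)\le3-\sigma^2b.$$

*Proof.* The first claim follows from $s^{\sigma-1}\ge(u+s)^{\sigma-1}$ in (3).

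For the second, let $s$ be random with density proportional to $s^{\sigma-1}e^{-(u+s)^\sigma}$, and put $Y=\sigma u(u+s)^{\sigma-1}$. Differentiating (3) gives
$$E_{P_u}(uT_1)=EY,\qquad E_{P_u}(uT_1)^2=EY^2+(1-\sigma)E\frac{uY}{u+s}.$$
The quantity to be bounded is thus at most $\mathrm{var}\,Y-\sigma EY$.

Put $w=(u+s)^\sigma-b$. Then $Y=\sigma b(1+w/b)^{1-1/\sigma}$, so $0\le\sigma b-Y\le w$. The density of $w$ is proportional to $(1+u/s)^{1-\sigma}e^{-w}$, and the first factor decreases in $w$. Hence $w$ is stochastically smaller than a standard exponential variable. It follows that $\mathrm{var}\,Y\le Ew^2\le2$ and $EY\ge\sigma b-1$. ∎

### 2.2 The product components of a decoupling

Let $h(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance. For every event $B$,
$$\{\mu(B)^{1/2}-\nu(B)^{1/2}\}^2\le h(\mu,\nu)\le \mathrm{KL}(\mu\|\nu).$$
If $Z$ decouples $V_1,\dots,V_n$, write $Q_z=\bigotimes_{i\le n}Q_{z,i}$ and
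$$H_n(z)=\sum_{i\le n}h(Q_{z,i},\pi_i).$$

Put $L_0=(2\sigma\log n)^{1/2}$. For an integer $1\le m<n$ we write $L=\log(n/m)$ and $t_i=\log(i/m)$. Comparison with integrals gives
$$\sum_{m<i\le n}\frac1i\le L,\qquad \Big|\sum_{m<i\le n}\frac{t_i}{i}-\frac{L^2}2\Big|\le1.\tag{4}$$
If $L=L_0+O(1)$, then $mL^{1-\sigma}$ is of exact order $a_n$.

The lower bound rests on one observation. Under a product law close to $\Pi_n$, many weights can be moderately large together, and this makes $R_n$ very small more often than Lemma 2.1(iii) permits.

**Lemma 2.3** *There are $\delta>0$ and a sequence $\eta_n\to0$, depending only on $\sigma$ and $\beta$, such that every $Z$ that decouples $V_1,\dots,V_n$ satisfies*
$$\mathbb P\{H_n(Z)\le\delta a_n\}\le\eta_n.$$

*Proof.* Let $n$ be large and take $m=\lfloor ne^{-L_0-5}\rfloor$, so that $L_0+5\le L\le L_0+6$. Let
$$F=\{R_m^{-\sigma}\ge m^{1-\sigma}e^{-L}\}.$$
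By (2), Lemma 2.1(ii) and Markov's inequality, $Q(F^c)\le Ke^{-L}$. Hence
$$\mathbb P\{Q_Z(F)<1/2\}\le Ke^{-L}.\tag{5}$$

Fix $z$ and write $h_i=h(Q_{z,i},\pi_i)$. For $m<i\le n$, let $\tau_i$ be the largest integer $j\in[0,L]$ such that
$$Q_z(\xi_i\ge j)\ge\tfrac12\Pi(\xi_i\ge j).$$
The value $j=0$ always qualifies. If $\tau_i<\lfloor L\rfloor$, the inequality fails at $\tau_i+1$. Lemma 2.1(i) then gives a constant $k_0>0$ with
$$h_i\ge(1-2^{-1/2})^2\,\Pi(\xi_i\ge\tau_i+1)\ge k_0e^{-\tau_i}L^{-\sigma},$$
and so $t_i-\tau_i\le e^{t_i-\tau_i}\le iL^\sigma h_i/(k_0m)$. If $\tau_i=\lfloor L\rfloor$, then $t_i-\tau_i\le1$. In both cases
$$\frac{\tau_i}{i}\ge\frac{t_i-1}{i}-\frac{L^\sigma h_i}{k_0m}.\tag{6}$$

Let $\mathcal B$ be the set of $z$ with $Q_z(F)\ge1/2$ and $H_n(z)\le k_0mL^{1-\sigma}$. For $z\in\mathcal B$, (4) and (6) give
$$\sum_{m<i\le n}\tau_i/i\ge L^2/2-2L-1.$$
On the event $F\cap\{\xi_i\ge\tau_i\text{ for all }m<i\le n\}$ we therefore have
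$$\log R_n^{-\sigma}=\log R_m^{-\sigma}+\sum_{m<i\le n}\frac{\xi_i}{i}\ge(1-\sigma)\log n+\frac{L^2}2-4L-1\ge\log n+L_0-9.$$
The last step uses $L\ge L_0+5$ and $L_0^2/2=\sigma\log n$.

Since $Q_z$ is a product law and $F$ involves only the first $m$ weights, this event has $Q_z$-probability at least
$$\frac12\prod_{m<i\le n}\frac{\Pi(\xi_i\ge L)}2\ge e^{-2Ln}.$$
Integrating over $z\in\mathcal B$ and applying Lemma 2.1(iii), we obtain
$$\mathbb P(Z\in\mathcal B)\le e^{2Ln}\,2^n\exp\{\beta-\beta ne^{L_0-9}/2\},$$
which tends to zero. Together with (5), this proves the lemma for any $\delta$ such that $\delta a_n\le k_0mL^{1-\sigma}$ for large $n$. ∎

### 2.3 A Gaussian smoothing lemma

By (2), the density of $Q$ is proportional to $\exp(-e^x)$ at $x=\log(\lambda T)$. We need to approximate this function by a positive mixture of Gaussian kernels. The proof uses the deformed exponential series and the classical non-oscillation argument for delay differential equations.

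**Lemma 2.4** *Let $\kappa$ be large and let $G$ be normal with mean $0$ and variance $1/\kappa$. There is a measurable $F_\kappa:\mathbb R\to[0,1]$ such that*
$$\sup_x\big|\exp(-e^x)-EF_\kappa(x+G)\big|\le e^{-\kappa/25}.$$

*Proof.* Put $q=e^{-1/\kappa}$ and $f(y)=\sum_{j\ge0}(-y)^jq^{j^2/2}/j!$. Termwise calculation gives
$$Ef(e^{x+G})=\exp(-e^x),\qquad f'(y)=-q^{1/2}f(qy).$$

Let $y_*$ be the supremum of those $y$ for which $f>0$ and $-f'/f<e$ on $[0,y]$. Suppose that $y_*\le\kappa/e$. Then $f(y_*)\ge e^{-ey_*}>0$ and, because $1-q\le1/\kappa$,
$$-\frac{f'(y_*)}{f(y_*)}=q^{1/2}\frac{f(qy_*)}{f(y_*)}\le q^{1/2}e^{e(1-q)y_*}<e.$$
By continuity, this contradicts the definition of $y_*$. So $f$ is positive and decreasing on $[0,\kappa/e]$. The function
$$F_\kappa(x)=f(e^x)\,1\{e^x\le\kappa/e\}$$
is therefore non-increasing, with values in $[0,1]$.

If $e^x\le\kappa e^{-3}$, exponential tilting of $G$ in each term bounds the error by
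$$\sum_{j\ge0}\frac{e^{jx}}{j!}\,\mathbb P(G>2-j/\kappa)\le\exp(\kappa e^{-3}-\kappa/2)+\sum_{j>\kappa}e^{-2j}\le e^{-\kappa/3}.$$
For larger $x$, monotonicity puts both $\exp(-e^x)$ and $EF_\kappa(x+G)$ between $0$ and $\exp(-\kappa e^{-3})+e^{-\kappa/3}$. Since $e^{-3}>1/25$, the claim follows. ∎

### 2.4 Proofs of Proposition 1.1 and Corollary 1.2

*Lower bound.* Let $Z$ decouple $V=(V_1,\dots,V_n)$. By (2), the law of $V$ has divergence at most $\beta$ from $\Pi_n$. The chain rule and Lemma 2.3 give
$$I(Z;V)+\beta\ge E\,\mathrm{KL}(Q_Z\|\Pi_n)\ge EH_n(Z)\ge(1-\eta_n)\delta a_n.$$

*Upper bound.* We first reveal a random upper bound for each $X_i$, and then cancel the tilt in (2) with auxiliary Poisson variables. The use of Poisson variables to cancel bounded interactions is known from [7, 24]. Here the upper bounds must be loose enough to carry little information, and tight enough to keep the Poisson counts small.

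Take $m=\lceil ne^{-L_0+3}\rceil$, so that $L_0-4\le L\le L_0-3$ for large $n$. Put $u_i=0$ for $i\le m$, $u_i=t_i/(i\sigma)$ for $i>m$, and $r_i=\max(i,m)$. With standard exponential variables $e_i$, independent of each other and of all the weights, define
$$U_i=\max(X_i,u_i)+e_i/r_i,\qquad i\le n,$$
and
$$\Delta_j=\exp\Big(\sum_{i<j}X_i\Big)\,(e^{U_j}-e^{X_j})\,\exp\Big(\sum_{j<i\le n}U_i\Big),\qquad j\le n.$$
The $\Delta_j$ are positive, and they telescope:
$$\sum_j\Delta_j=e^{\sum_iU_i}-e^{\sum_iX_i}.\tag{7}$$
Given $(V,T_n,U)$, let $N_1,\dots,N_n$ be independent Poisson variables with means $\lambda T_n\Delta_j$. Set $Z=(T_n,U,N)$.

Under $\Pi$, $T_n$ is independent of $V$. So by (2) and Bayes' formula, the conditional density of $V$ given $Z$, with respect to $\Pi_n$, is proportional to
$$\exp\big(-\lambda T_ne^{\sum_iX_i}\big)\prod_i e^{r_i\max(X_i,u_i)}1\{X_i<U_i\}\prod_j\Delta_j^{N_j}e^{-\lambda T_n\Delta_j}.$$
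By (7), the factors involving $\lambda$ multiply to a function of $Z$ alone. Each $\Delta_j$ is a product of functions of the single weights. Hence $Z$ decouples $V$.

It remains to bound the three terms in
$$I(Z;V)=I(T_n;V)+I(U;V\mid T_n)+I(N;V\mid T_n,U).$$

The first is at most the divergence of the law of $(T_n,V)$ under $Q$ from its law under $\Pi$, because the latter is a product. It is therefore at most $\beta$.

For the second, compare the law of $U_i$ given $X_i$ with the fixed law of $u_i+e_i/i$. The divergence is $\log(r_i/i)-1+i/r_i+i(X_i-u_i)_+$. Hence
$$I(U;V\mid T_n)\le\sum_{i\le n}\big\{\log(r_i/i)+e^\beta\, i\,E_\Pi(X_i-u_i)_+\big\}.$$
The terms with $i\le m$ sum to at most $Km$. For $i>m$ and large $n$ we have $i\sigma\ge L\ge t_i$, so Lemma 2.1(i) gives
$$i\,E_\Pi(X_i-u_i)_+=\sigma^{-1}E_\Pi(\xi_i-t_i)_+\le K\,\frac mi\,t_i^{-\sigma}.$$
These terms sum to at most
$$Km\int_m^n x^{-1}\{\log(x/m)\}^{-\sigma}dx\le KmL^{1-\sigma}.$$

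The third term is at most the entropy of $N$. From (7) and $U_i\le X_i+u_i+e_i/r_i$,
$$E\sum_jN_j\le\lambda E_Q(T)\,e^{\sum_iu_i}\prod_{i\le n}(1-1/r_i)^{-1}\le4\sigma\beta\,\frac nm\,e^{\sum_iu_i}.$$
By (4), $\sum_iu_i\le(L_0-3)^2/(2\sigma)+K\le\log n-3L_0+K$. Thus $E\sum_jN_j\le Kme^{-L_0}$. Entropy is at most cross-entropy with any other law. Using independent geometric laws with ratio $m/n$, we bound the entropy of $N$ by
$$-n\log(1-m/n)+L\,E\sum_jN_j\le Km.$$

Altogether $I(Z;V)\le KmL^{1-\sigma}\le Ka_n$. ∎

*Proof of Corollary 1.2.* (i) By Lemma 2.3, for large $n$ the set
$$\{z:\ |z|\le n^A,\ H_n(z)>\delta a_n\}$$
has probability at least $1/4$. It can be covered by $D\le(1+4n^{2A})^d$ balls of diameter $n^{-A}$. So it has a subset $\mathcal G$ of diameter at most $n^{-A}$ and probability at least $1/(4D)$.

Fix $z\in\mathcal G$. The Hellinger affinity of $Q_z$ and $\Pi_n$ is
$$\prod_{i\le n}\{1-h(Q_{z,i},\pi_i)/2\}\le e^{-\delta a_n/2}.$$
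Hence some event $B$ satisfies $Q_z(B^c)+\Pi_n(B)\le e^{-\delta a_n/2}$. For large $n$, it follows that $Q_{z'}(B)\ge1/2$ for all $z'\in\mathcal G$. By (2),
$$1/(8D)\le Q(B)\le e^{\beta-\delta a_n/2}.$$
Taking logarithms proves (i).

(ii) The sequence $H_n(Z)$ is non-decreasing and, by Lemma 2.3, tends to infinity in probability. It therefore does so almost surely. The affinity of $Q_Z$ and $\Pi$ is then zero, so $Q_Z$ is singular with respect to $\Pi$, and hence to $Q$. If $z$ were an atom of the law of $Z$, then $Q_z$ would be absolutely continuous with respect to $Q$, a contradiction. ∎

### 2.5 Proof of Proposition 1.3

Write $\ell=\log(1/\varepsilon)$ and let $\varepsilon$ be small.

*Lower bound.* Let $Q'$ be a mixture of $M$ product laws with $d_{TV}(Q,Q')\le\varepsilon$. We condition on a large first weight, which strengthens the negative correlation among the later ones.

Given $V_1=v$, the remaining weights have under $Q$ the same law as under $P_u$ of Lemma 2.2, with $u=\lambda/(1-v)$. Here $b=u^\sigma=\beta e^{\xi_1}$. The $Q$-density of $V_1$ with respect to $\pi_1$ is $e^\beta\varphi_1(u)\ge e^{-b}$. So Lemma 2.1(i) gives
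$$Q(\ell/100\le b\le\ell/50)\ge k\ell^{-2}e^{-\ell/50}\ge\varepsilon^{1/10}.$$

The total variation distance between the conditional laws given $V_1$ under $Q$ and under $Q'$ has $Q$-mean at most $2\varepsilon$. Under $Q'$, the conditional law can be taken to be a mixture of $M$ product laws for every $v$. We can therefore fix $v$ with $\ell/100\le b\le\ell/50$, and a mixture $P'$ of $M$ product laws for $(V_i)_{i\ge2}$, such that on these coordinates
$$d_{TV}(P_u,P')\le\varepsilon^{4/5}.\tag{8}$$

Let $J$ be the set of integers in $[\varepsilon^{-1/10},\varepsilon^{-1/5}]$. For $i\in J$ put
$$\psi_i=1\{\xi_i>1\}-\Pi(\xi_i>1),\qquad\gamma_i=E_\Pi(\psi_iX_i).$$
Since $i\sigma\gamma_i\ge\Pi(\xi_i\le1)E_\Pi(\xi_i-1)_+$, Lemma 2.1(i) gives $k/i\le\gamma_i\le K/i$.

The density of $P_u$ is $g(\log T_1)$, where $g(x)=\exp(-ue^x)/\varphi_1(u)$. We have $g\le e^b$, and the first three derivatives of $g$ are bounded by $Ke^b$. For distinct $i,j\in J$, write $\log T_1=W+X_i+X_j$. Under $\Pi$, $W$ is independent of $(V_i,V_j)$. Also
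$$g(W+X_i+X_j)-g(W+X_i)-g(W+X_j)+g(W)=X_iX_j\{g''(W)+O(e^b(X_i+X_j))\}.$$
Multiply by $\psi_i\psi_j$ and take expectations under $\Pi$. The last three terms on the left contribute zero, because $\psi_i$ and $\psi_j$ are centred. Replacing $E_\Pi g''(W)$ by $E_\Pi g''(\log T_1)$, we obtain
$$E_{P_u}(\psi_i\psi_j)=\gamma_i\gamma_j\{E_\Pi g''(\log T_1)+O(e^b\varepsilon^{1/10})\}.$$
A first difference gives, in the same way,
$$E_{P_u}\psi_i=\gamma_i\{E_\Pi g'(\log T_1)+O(e^b\varepsilon^{1/10})\}.$$
Now $e^{2b}\varepsilon^{1/10}\to0$, and
$$E_\Pi g''(\log T_1)-\{E_\Pi g'(\log T_1)\}^2=\mathrm{var}_{P_u}(uT_1)-E_{P_u}(uT_1).$$
Lemma 2.2 therefore yields $\mathrm{cov}_{P_u}(\psi_i,\psi_j)\le-k\ell/(ij)$. We have $\sum_{i\in J}1/i\sim\ell/10$ and $|J|^2\le\varepsilon^{-2/5}$, so (8) implies
$$\sum_{i\ne j}\mathrm{cov}_{P'}(\psi_i,\psi_j)\le-k\ell^3.\tag{9}$$

Let $Z\in\{1,\dots,M\}$ be the component label in $P'$, and let $\mu(z)\in\mathbb R^J$ be the mean of the vector $\psi$ given $Z=z$. By conditional independence, each covariance in (9) equals $\mathrm{cov}\{\mu_i(Z),\mu_j(Z)\}$. Since $\sum_i\mu_i(Z)$ has non-negative variance, it follows that
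$$E|\mu(Z)|^2\ge k\ell^3.$$

Choose unit vectors $\theta_z$ with $\mu(z)=|\mu(z)|\theta_z$, and put $S=\max_z\langle\theta_z,\psi\rangle^2$, so that $S\le|J|$. Then
$$E|\mu(Z)|^2=E\langle\mu(Z),\psi\rangle\le\{E|\mu(Z)|^2\}^{1/2}(E_{P'}S)^{1/2},$$
and hence $E_{P'}S\ge k\ell^3$.

On the other hand, Hoeffding's inequality gives $\Pi(\langle\theta_z,\psi\rangle^2>s)\le2e^{-2s}$, so $E_\Pi e^S\le3M$. By (8) and Jensen's inequality,
$$k\ell^3\le E_{P'}S\le1+\log E_{P_u}e^S\le1+b+\log(3M).$$
As $b\le\ell/50$, this proves the lower bound.

*Upper bound.* We approximate $dQ/d\Pi$ by a mixture of Gaussian kernels in $\sum_iX_i$. We then factorize each kernel by a Hubbard–Stratonovich transformation [11], and select finitely many terms by Maurey's sampling argument [18].

Take $n=\lceil\varepsilon^{-4}\rceil$ and $\kappa=50\ell$. Put
$$s_0=\log\lambda+E_\Pi\log T_n,\qquad \Sigma=\sum_{i\le n}X_i.$$
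The function $\exp(-e^x)$ is $1$-Lipschitz. By (2) and Lemma 2.1(iv), $dQ/d\Pi$ is thus within $K\varepsilon^2$ of $e^\beta\exp(-e^{s_0+\Sigma})$ in $L^1(\Pi)$. Also $E_\Pi|s_0+\Sigma|\le K\ell$. By Lemma 2.4 and Markov's inequality, the function
$$\rho=e^\beta\Big(\frac{\kappa}{2\pi}\Big)^{1/2}\int_{|y|\le\varepsilon^{-3}}F_\kappa(y)\,e^{-\kappa(s_0+\Sigma-y)^2/2}\,dy$$
satisfies
$$0\le\rho\le e^\beta,\qquad\|\rho-dQ/d\Pi\|_{L^1(\Pi)}\le K\varepsilon^2.\tag{10}$$

Put $c_i=\min(1,\ell/i)$ and $\omega_i=7i^2c_i$. Then
$$\sum_{i\le n}\frac1{\omega_i}\le\frac17\Big(2+\frac{1+\log n}{\ell}\Big)\le1.$$
By the Cauchy–Schwarz inequality, the matrix $\mathrm{diag}(\omega_i)-\mathbf 1\mathbf 1^{\top}$ is positive semidefinite. Let $\alpha$ be a centred normal vector whose covariance is $\kappa$ times this matrix, and let $y$ be independent of $\alpha$ and uniform on $[-\varepsilon^{-3},\varepsilon^{-3}]$. Define the random function
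$$\Phi=2\varepsilon^{-3}e^\beta\Big(\frac{\kappa}{2\pi}\Big)^{1/2}F_\kappa(y)\,e^{-\kappa(s_0-y)^2/2}\prod_{i\le n}\exp\Big[\{\alpha_i-\kappa(s_0-y)\}X_i-\frac\kappa2\omega_iX_i^2\Big].$$
Each realization of $\Phi$ is a bounded non-negative product function of the weights. For fixed weights, the normal moment generating function gives
$$E_{y,\alpha}\Phi=\rho,\qquad E_{y,\alpha}\Phi^2\le K\kappa\,\varepsilon^{-6}\exp\Big(\kappa\sum_i\omega_iX_i^2\Big).\tag{11}$$

We next bound $\sum_i\omega_iX_i^2=7\sigma^{-2}\sum_ic_i\xi_i^2$. By Lemma 2.1(i),
$$\Pi\big(\max_{i\le n}\xi_i>12\ell\big)\le Kne^{-6\ell}\le K\varepsilon^2.$$
On $\{\xi_i\le12\ell\}$ we have $c_i\xi_i^2/(24\ell)\le\xi_i/2$. The inequality $e^x\le1+xe^x$ then gives
$$E_\Pi\big[e^{c_i\xi_i^2/(24\ell)};\ \xi_i\le12\ell\big]\le1+Kc_i/\ell\le1+K/i.$$
The product of these bounds over $i\le n$ is at most $e^{K\ell}$. By Markov's inequality there is a constant $K_1$ such that
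$$\Omega=\Big\{\sum_i\omega_iX_i^2\le K_1\ell^2\Big\}\quad\text{satisfies}\quad\Pi(\Omega^c)\le K\varepsilon^2.$$

Let $\bar\Phi$ be the average of $M=\lceil\exp\{(50K_1+1)\ell^3\}\rceil$ independent copies of $\Phi$. At each point of $\Omega$, (11) gives $E|\bar\Phi-\rho|\le\varepsilon^2$. At every other point, $E|\bar\Phi-\rho|\le2\rho\le2e^\beta$. By Fubini's theorem and (10), some realization of $\bar\Phi$ is within $K\varepsilon^2$ of $dQ/d\Pi$ in $L^1(\Pi)$.

After normalization, this realization is the density of a mixture of at most $M$ product laws. Its total variation distance from $Q$ is at most $K\varepsilon^2\le\varepsilon$. ∎

## 3 Concluding remarks

By (2), the divergence of the whole sequence of weights from independent beta weights is only $(1-\sigma)\beta$, which is $c/2$ for $\text{N-IG}_{c,P_0}$. Proposition 1.1 shows that removing this weak dependence exactly still takes a nearly linear amount of information. The obstruction lies in the rare event that the residual mass $R_n$ is very small. Tolerating an error removes that obstruction. The one that remains in Proposition 1.3 comes from negative conditional correlations, which are individually small but have a large sum.

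The components constructed for Proposition 1.3 are absolutely continuous with respect to $\Pi$, so their masses sum to one. The upper bound therefore passes to the random probability measure itself: the normalized inverse Gaussian prior is within $\varepsilon$, in total variation, of a mixture of at most $\exp\{K\log^3(1/\varepsilon)\}$ stick-breaking priors with independent weights.

The lower bounds concern the size-biased weights, which are the ones represented in [3, 5, 13]. They make no claim about other orderings of the atoms. Nor do they limit algorithms that generate or update the weights sequentially.
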